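\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Lf}{\mathcal{L}^f}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ult}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{A Shrinking-Box Proof of Semiglobal Prescribed Performance for a Leader State Observer under Communication Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the prescribed performance theorem of Zhang, Jiang and Ma for a filtered leader state observer on a directed graph with faulty link weights. The feedback terms are shown to stay in one shrinking box, by checking the sign of a derivative on its two kinds of faces. As in the original analysis, the leader acceleration is bounded, the faulty Laplacian is uniformly nonsingular, the initial state lies in a compact set, the gains are large and the filters are fast. The errors decay at any preset exponential rate to a residual set inversely proportional to the smallest gain. The companion theorem on bounded formation errors under saturation is false without a condition on the actuator limits. We prove it when the limits leave a margin over the reference acceleration and the controller is suitably tuned.
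\end{abstract}

\begin{IEEEkeywords}
Multiagent systems, prescribed performance, communication link faults, distributed observer, invariant set, input saturation
\end{IEEEkeywords}

\section{Introduction}
A team of aerial and ground vehicles (UAVs and UGVs) often has to follow a leader that only a few members can observe. The others estimate its state over directed links whose weights may be corrupted. Prescribed performance control, due to Bechlioulis and Rovithakis \cite{BR08}, asks that the errors also respect a time-varying bound chosen in advance.

Several works treat parts of this problem. Bechlioulis and Rovithakis obtained synchronization with prescribed performance on a fixed directed graph \cite{BR17}. Chen et al.\ designed adaptive observers that tolerate time-varying weights \cite{Chen}, and Xu et al.\ combined such observers with predictive control \cite{Xu}. Zaccherini et al.\ studied prescribed performance observers on switching directed graphs through diagonal Lyapunov matrices \cite{Zac}. Gkesoulis et al.\ used first-exit arguments, with the barrier function that appears below, for single integrators with fixed weights and event-based broadcasts \cite{Gke}.

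Zhang, Jiang and Ma \cite{ZJM} proposed a second-order observer that combines a barrier feedback with first-order filters. Their main result, \cite[Thm.~1]{ZJM}, states that it achieves prescribed performance under link faults. From this they derive a tracking result, \cite[Thm.~2]{ZJM}. Theirs is the only proof of the observer theorem known to us. It builds a quadratic Lyapunov function in two stages and estimates nine terms with six auxiliary constants. One of these estimates can fail on directed graphs (Section~\ref{sec:ex}).

The tools used here are classical. Invariance is tested on the boundary of a set \cite{Bla}. Weighted maximum norms certify the stability of positive systems, and they are insensitive to a positive scaling of the rows \cite{FBJ}. Our weight vector is the one commonly used to build diagonal Lyapunov matrices, as in \cite{BR17}. Choosing the filters last, on a compact set, comes from dynamic surface control \cite{DSC}. The tracking argument uses the decomposition of model recovery anti-windup \cite{TK} and low-gain feedback \cite{LS}. The contributions are the following.

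\begin{enumerate}
\item We prove the observer theorem for the unmodified observer, under the conditions used in \cite{ZJM} (Remark~\ref{rem:standing}). The main step is to take the feedback terms themselves as coordinates. The barrier and the gains then merely scale the rows of the Laplacian, so a single box suffices.
\item The proof gives explicit thresholds for the gains and the filters. The gain threshold and the residual set do not depend on the compact set of initial states.
\item We show that the tracking theorem needs a condition on the actuator limits. Under a margin condition we prove it for a large sliding gain and a slow auxiliary system.
\end{enumerate}

Section II fixes the setting. Section III contains both theorems and their proofs. Section IV gives examples concerning the hypotheses, and Section V concludes.

\section{Preliminaries and Problem Formulation}
This section describes the graph, the agents, the faults and the objectives, all taken from \cite{ZJM}.

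Notation: $\|\cdot\|$ is the maximum norm or the matrix norm it induces, $\one$ is the all-ones vector, and $\col$ stacks vectors. Vector inequalities are entrywise. When the initial state ranges over a compact set, the uniform ultimate bound of a signal $x$ is
\[
\ult{x}=\limsup_{t\to\infty}\ \sup_{\text{initial states}}\|x(t)\|.
\]

\subsection{Graph theory}
The followers are $1,\dots,n$ and the leader is $0$. The weight $a_{ij}\ge0$ is positive when $i$ receives from $j$, and $b_i\ge0$ is positive when $i$ receives from the leader. The Laplacian, including the leader links, is defined by
\begin{equation}\label{eq:L}
(\mathcal{L}x)_i=\sum_j a_{ij}(x_i-x_j)+b_ix_i .
\end{equation}

\subsection{UAV and UGV model}
After the reduction in \cite{ZJM}, each position coordinate of a vehicle is a double integrator, and the coordinates are treated separately. We fix one of them. The followers and the leader obey
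\[
\ddot x_{pi}=u_i,\qquad \dot\zeta_{p0}=\zeta_{v0},\qquad \dot\zeta_{v0}=u_0 .
\]

\subsection{Problem formulation}
Faults change the weights to $a_{ij}^f(t)=a_{ij}+\Delta a_{ij}(t)$ and $b_i^f(t)=b_i+\Delta b_i(t)$. With these weights, \eqref{eq:L} defines $\Lf(t)$. Follower $i$ keeps estimates $\zeta_{pi},\zeta_{vi}$ of the leader state. The estimation errors and the neighborhood errors are
\begin{align*}
\tilde\zeta_p&=\zeta_p-\zeta_{p0}\one, & \xi_p&=\Lf\tilde\zeta_p,\\
\tilde\zeta_v&=\zeta_v-\zeta_{v0}\one, & \xi_v&=\Lf\tilde\zeta_v.
\end{align*}
We write $\tilde\zeta=\col(\tilde\zeta_p,\tilde\zeta_v)$ and $\xi=\col(\xi_p,\xi_v)$.

\begin{assumption}\label{as:1}
Every follower can be reached from the leader by a directed path.
\end{assumption}
\begin{assumption}
The functions $\Delta a_{ij}$ and $\Delta b_i$ are bounded and have bounded derivatives.
\end{assumption}
\begin{assumption}\label{as:3}
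Faults keep positive weights positive and zero weights zero.
\end{assumption}
\begin{assumption}\label{as:4}
Follower $i$ has access to $\xi_{pi}$ and $\xi_{vi}$.
\end{assumption}

\subsection{Control objectives}
A performance function is a smooth nonincreasing function on $[0,\infty)$ with a positive limit. Given such functions $\rho_i$, the observer must keep $|\xi_{pi}(t)|<\rho_i(t)$ at all times and bring $\xi$ and $\tilde\zeta$ into an adjustable neighborhood of zero. The controller must keep the formation errors uniformly ultimately bounded. We put $\bar\rho=\max_i\rho_i(0)$ and $\underline\rho=\min_i\rho_i(\infty)$.

\begin{remark}[Standing conditions]\label{rem:standing}
Some conditions enter \cite[Thm.~1]{ZJM} through the constants of its proof. We keep them throughout:
\begin{itemize}
\item $|u_0|\le\bar u_0$, and the performance functions have bounded derivatives;
\item all eigenvalues of $\Lf(t)$ have modulus at least a constant $\lambda_0>0$.
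\end{itemize}
Section~\ref{sec:ex} shows that the theorem fails without $\bar u_0$ or $\lambda_0$. The proof in \cite{ZJM} also takes the gains large and the filters fast, and it works on a compact set, called $\Phi$ there. The theorem is semiglobal in this sense. We do not claim that one choice of filters serves all initial states.
\end{remark}

The next lemma is standard, and we include its proof.

\begin{lemma}\label{lem:M}
Under Assumptions \ref{as:1}--\ref{as:3} and the standing conditions, $\mathcal{L}$ and $\Lf(t)$ have entrywise nonnegative inverses, and $\Lf(t)^{-1}$ is bounded in $t$.
\end{lemma}
\begin{proof}
Suppose that $\mathcal{L}x\ge0$ and that $x$ has a negative minimum $x_i$. No term of \eqref{eq:L} is positive, so all of them vanish. Thus $b_i=0$, and every follower that sends to $i$ also attains the minimum. Following a path back to the leader gives a contradiction. Hence $\mathcal{L}x\ge0$ implies $x\ge0$, so $\mathcal{L}$ is injective and its inverse is nonnegative. The same holds for $\Lf$. Its entries are bounded and $|\det\Lf|\ge\lambda_0^n$, so Cramer's rule bounds its inverse.
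\end{proof}

\section{Main Results}
We treat the observer first. Its bounds are then used to analyze the formation controller.

\subsection{Prescribed Performance of the Leader State Observer}
For $z_i=\xi_{pi}/\rho_i\in(-1,1)$, define
\[
\varepsilon_i=\artanh z_i,\qquad g_i=\frac{\phi(z_i)}{\rho_i},\qquad \phi(z)=\frac{\artanh z}{1-z^2}.
\]
The vector $g$ is written $R\varepsilon$ in \cite{ZJM}. The function $\phi$ is an odd bijection from $(-1,1)$ to $\mathbb{R}$. Its derivative $\phi'(z)=(1+2z\artanh z)/(1-z^2)^2$ is at least $1$ and increases with $|z|$. Moreover,
\begin{equation}\label{eq:g}
|\xi_{pi}|\le\rho_i|\varepsilon_i|\le\rho_i^2|g_i|.
\end{equation}

With $\Gamma=\diag(\dot\rho_i/\rho_i)$, the observer of \cite[(18)--(20)]{ZJM} is
\begin{equation}\label{eq:obs}
\left\{
\begin{aligned}
\dot\zeta_p&=\zeta_v+\bar\alpha_1,\quad \dot\zeta_v=\bar\alpha_2,\quad \Sigma\dot{\bar\alpha}=\alpha-\bar\alpha,\\
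\alpha_1&=-K_1g+\Gamma\mathcal{L}^{-1}\xi_p,\\
\alpha_2&=-HK_2\xi_v-H\mathcal{L}^{\mathsf T}Pg,
\end{aligned}\right.
\end{equation}
where $\alpha=\col(\alpha_1,\alpha_2)$ and $\bar\alpha=\col(\bar\alpha_1,\bar\alpha_2)$. The matrices $K_1,K_2,H,P$ and $\Sigma=\diag(\varsigma_1,\dots,\varsigma_{2n})$ are constant, diagonal and positive. We fix $H$ and $P$ arbitrarily. Let $K=\diag(K_1,HK_2)$, and let $k$ be its smallest diagonal entry.

We use the coordinates
\[
Y=\col(g,\xi_v),\qquad Z=KY,\qquad E=\bar\alpha+Z .
\]
Put $B=\diag(\Lf,\Lf)$, $D_p=\diag(\phi'(z_i)/\rho_i^2)$ and $D=\diag(D_p,I_n)$. Differentiating $\xi=B\tilde\zeta$ and $g$ gives
\begin{align*}
\dot\xi&=B\bar\alpha+\dot B\tilde\zeta+\col(\xi_v,-u_0\Lf\one),\\
\dot g&=D_p(\dot\xi_p-\Gamma\xi_p)-\Gamma g .
\end{align*}
Since $\bar\alpha=E-Z$, it follows that
\begin{align}
\dot Z&=KD\,(-BZ+BE+f),\label{eq:Z}\\
\dot E&=\Sigma^{-1}(-E+F)+\dot Z,\label{eq:E}
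\end{align}
where
\begin{align*}
f&=\dot B\tilde\zeta+\col(\xi_v-\Gamma\xi_p-D_p^{-1}\Gamma g,\,-u_0\Lf\one),\\
F&=\alpha+Z=\col(\Gamma\mathcal{L}^{-1}\xi_p,\,-H\mathcal{L}^{\mathsf T}Pg).
\end{align*}

The shape of the box is given by $w(t)=B(t)^{-1}\one$, which is nonnegative by Lemma~\ref{lem:M}. The off-diagonal entries of $B$ are nonpositive, so $B_{jj}w_j\ge1$. Also $\dot w=-B^{-1}\dot Bw$ and $\|D_p^{-1}\|\le\bar\rho^2$. By Lemma~\ref{lem:M} and \eqref{eq:g}, there is therefore a constant $c\ge1$ such that, whenever $\|z\|<1$,
\begin{equation}\label{eq:c}
\begin{gathered}
\|B\|,\ \|D^{-1}\|,\ \|\dot w\|\le c,\qquad 1/c\le w_j\le c,\\
\|\varepsilon\|,\ \|\xi\|,\ \|\tilde\zeta\|,\ \|F\|\le c\|Y\|,\quad \|f\|\le c+c\|Y\|.
\end{gathered}
\end{equation}
It depends only on $\mathcal{L}$, $H$, $P$, the $\rho_i$, $\bar u_0$, $\lambda_0$ and the bounds on the faults and their derivatives. In particular, it does not depend on $K_1$, $K_2$, $\Sigma$ or the initial state. Set $C=32c^4$.

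\begin{theorem}\label{th:1}
Let Assumptions \ref{as:1}--\ref{as:4} and the standing conditions hold. Choose a rate $\beta>0$ and any gains with $k\ge C(1+\beta)$. Let $\Omega$ be a compact set of initial values $(\xi(0),\bar\alpha(0))$ with $|\xi_{pi}(0)|<\rho_i(0)$ for all $i$. Then there are $\varsigma_*>0$ and $m_0\ge0$ with the following property. If all $\varsigma_j<\varsigma_*$, every solution of \eqref{eq:obs} starting in $\Omega$ exists for all $t\ge0$ and satisfies
\begin{gather}
|\xi_{pi}(t)|<\rho_i(t),\qquad i=1,\dots,n,\label{eq:pp}\\
\|\varepsilon\|,\ \|\xi\|,\ \|\tilde\zeta\|,\ \frac{\|\bar\alpha\|}{k}\ \le\ \frac{C}{k}\bigl(1+m_0e^{-\beta t}\bigr).\label{eq:bound}
\end{gather}
\end{theorem}

\begin{proof}
Let $m_0=4c\max_\Omega(\|Z(0)\|+\|\bar\alpha(0)\|)$ and $m(t)=16c^2+m_0e^{-\beta t}$, so that $\dot m\ge-\beta m$. We show that the solution stays in the box
\begin{equation}\label{eq:box}
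|Z_j|\le mw_j,\qquad |E_j|\le\frac{m}{4c},\qquad j=1,\dots,2n.
\end{equation}
All these inequalities are strict at $t=0$.

In the box we have $\|Y\|\le cm/k$, so \eqref{eq:c} gives
\begin{equation}\label{eq:small}
\|f\|,\ \|F\|\le c+\frac{c^2m}{k}\le\frac{m}{8c},\qquad \|BE\|\le\frac m4 .
\end{equation}
We also have $\|z\|\le z_*:=\phi^{-1}(\bar\rho\,c\,m(0)/k)<1$, and hence $\|D\|\le d:=\max\{1,\phi'(z_*)/\underline\rho^2\}$. Then \eqref{eq:Z} gives $\|\dot Z\|\le2c^2d\|K\|m$. None of these bounds involves $\Sigma$, so we may define
\[
\varsigma_*=\bigl(16c^3d\|K\|+2\beta\bigr)^{-1}.
\]

Suppose that there is a first time at which equality holds somewhere in \eqref{eq:box}. At that time the coordinate concerned, multiplied by its sign $\sigma$, has a derivative at least as large as that of its bound. Two cases are possible.

\emph{Case 1: $\sigma Z_j=mw_j$.} We have $\sigma Z\le mw$ with equality in entry $j$, and $B_{jl}\le0$ for $l\ne j$. Hence
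\[
\sigma(BZ)_j\ge m(Bw)_j=m .
\]
By \eqref{eq:Z}, \eqref{eq:small} and $(KD)_{jj}\ge k/c$,
\[
\sigma\dot Z_j\le-\frac{km}{2c}<-(1+\beta)cm\le\frac{\mathrm d}{\mathrm dt}(mw_j).
\]

\emph{Case 2: $\sigma E_j=m/(4c)$.} By \eqref{eq:E}, \eqref{eq:small} and $\varsigma_j<\varsigma_*$,
\[
\sigma\dot E_j\le-\frac{m}{8c\varsigma_j}+2c^2d\|K\|m<-\frac{\beta m}{4c}\le\frac{\dot m}{4c}.
\]

Both cases are contradictory, so \eqref{eq:box} holds as long as the solution exists. Now $\|z\|\le z_*$ gives \eqref{eq:pp}. The bounds $c\|Y\|\le c^2m/k$ and $\|\bar\alpha\|=\|E-Z\|\le2cm$ give \eqref{eq:bound}. The error state is thus bounded and stays away from the barrier $\|z\|=1$, so the solution exists for all time.
\end{proof}

We will use the following consequence of variation of constants. If a scalar $x$ obeys $\dot x=-a(t)(x-b(t))$ with $a\ge a_0>0$, then
\begin{equation}\label{eq:lp}
|x(t)|\le|x(t_0)|e^{-a_0(t-t_0)}+\sup_{[t_0,t]}|b| .
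\end{equation}
If $x(0)$ and $b$ are uniformly bounded, then so is $x$, and the choice $t_0=t/2$ gives $\ult{x}\le\ult{b}$.

\begin{remark}
The final estimates \cite[(37)]{ZJM} also cover the filter error $\bar\alpha-\alpha=E-F$. Applying \eqref{eq:lp} to \eqref{eq:E} gives
\[
\ult{\bar\alpha-\alpha}\le2\ult{F}+\|\Sigma\|\ult{\dot Z}\le C\bigl(1/k+d\|K\|\|\Sigma\|\bigr).
\]
Hence every error estimated there can be made ultimately as small as desired.
\end{remark}

\begin{remark}
The terms of \eqref{eq:obs} containing $\mathcal{L}^{-1}$ and $\mathcal{L}^{\mathsf T}$ enter the proof only through $\|F\|\le c\|Y\|$. Theorem~\ref{th:1} therefore remains true if they are deleted. Follower $i$ then needs no network data other than $\xi_{pi}$ and $\xi_{vi}$ at run time.
\end{remark}

\subsection{Formation Controller under Input Saturation}
Fix a follower and drop its index, so that $\bar\alpha_2=\dot\zeta_v$ is now a scalar. Its input is $u=\sat(v)$, the projection of the command $v$ onto $[\underline u,\overline u]$. Given a $C^2$ formation offset $h$, the tracking errors are $\epsilon_p=x_p-h-\zeta_{p0}$ and $\epsilon_v=\dot\epsilon_p$.

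Let $\varrho$ be a performance function, let $\delta_1,\delta_2,\lambda_s,k_s,\omega>0$, and put $\delta=\max\{\delta_1,\delta_2\}$. The design of \cite{ZJM} uses the auxiliary system
\begin{equation}\label{eq:q}
\ddot q=-\omega^2q-2\omega\dot q+u-v
\end{equation}
and the variable performance boundary
\begin{equation}\label{eq:vb}
q-\delta_1\varrho<\epsilon_p<q+\delta_2\varrho .
\end{equation}
With $e=\epsilon_p-q$ and $y=e/\varrho$, define
\[
\theta=T(y)=\frac12\ln\frac{\delta_1+y}{\delta_2-y},\qquad s=\dot\theta+\lambda_s\theta .
\]
Then $\ddot\theta=r\ddot e+\Delta$, where
\[
r=T'(y)/\varrho,\qquad \Delta=T''(y)\dot y^2-r(2\dot\varrho\dot y+\ddot\varrho y).
\]
Direct differentiation shows that $T'\ge1/\delta$ and $|T''|\le2(T')^2$. In particular, $r\ge\underline r:=1/(\delta\varrho(0))$. The control law is\footnote{We correct three misprints in \cite{ZJM}: $h_{2i}$ stands for $q_{2i}$ in the auxiliary system, the two boundaries are interchanged inside the logarithm, and $r_{si}$ has the wrong sign. The derivative formulas and the control law printed there agree with those used here.}
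\begin{equation}\label{eq:v}
\begin{aligned}
v&=v^\circ-\omega^2q-2\omega\dot q,\\
v^\circ&=\ddot h+\bar\alpha_2-k_ss-(\Delta+\lambda_s\dot\theta)/r .
\end{aligned}
\end{equation}
It gives $\ddot q=u-v^\circ$ and $\ddot e=v^\circ-\ddot h-u_0$, and therefore
\begin{equation}\label{eq:s}
\dot s=r(-k_ss+\bar\alpha_2-u_0),\qquad \dot\theta=-\lambda_s\theta+s .
\end{equation}
Thus $e$ and $v^\circ$ depend neither on $\omega$ nor on the saturation.

\begin{theorem}\label{th:2}
Let the observer be as in Theorem~\ref{th:1}, and let $(\epsilon_p,\epsilon_v,q,\dot q)$ start in a compact set on which \eqref{eq:vb} holds. Put $\kappa=C+\bar u_0$.
\begin{enumerate}
\item[(a)] For all $k_s,\lambda_s,\omega>0$, the solution under \eqref{eq:v} exists and satisfies \eqref{eq:vb} for all $t\ge0$, and
\begin{equation}\label{eq:uub}
\ult{e}\le\delta\varrho(\infty),\qquad \ult{\dot e}\le\delta\ult{\dot\varrho}+\frac{2\kappa}{\underline rk_s}.
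\end{equation}
In the absence of saturation, $\epsilon_p$ and $\epsilon_v$ obey the same two bounds.
\item[(b)] Suppose that, for some $\mu>0$ and all large $t$,
\begin{equation}\label{eq:margin}
\underline u+\mu\le\ddot h\pm\bigl(\bar u_0+\delta|\ddot\varrho|\bigr)\le\overline u-\mu .
\end{equation}
If $k_s$ is large enough, and $\omega$ is then small enough, saturation ends in finite time and $\epsilon_p,\epsilon_v$ obey the bounds \eqref{eq:uub}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{th:1}, $\bar\alpha_2-u_0$ is uniformly bounded and $\ult{\bar\alpha_2-u_0}\le\kappa$. Apply \eqref{eq:lp} to the two equations in \eqref{eq:s}. It shows that $s$ and $\theta$ are uniformly bounded, so $y$ stays in a compact subset of $(-\delta_1,\delta_2)$. This proves \eqref{eq:vb}. The equation $\ddot q=\sat(v^\circ-\omega^2q-2\omega\dot q)-v^\circ$ is globally Lipschitz in $(q,\dot q)$, so the solution exists for all time.

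The same application of \eqref{eq:lp} gives $\ult{s}\le\kappa/k_s$ and $\lambda_s\ult{\theta}\le\kappa/k_s$, whence $\ult{\dot\theta}\le2\kappa/k_s$. Now \eqref{eq:uub} follows from $e=\varrho y$ and $\dot e=\dot\varrho y+\dot\theta/r$. If $u=v$, then $q$ and $\dot q$ decay exponentially by \eqref{eq:q}.

(b) The signal $\psi=\bar\alpha_2-k_ss$ satisfies
\[
\dot\psi=-k_sr(\psi-u_0)+\dot{\bar\alpha}_2 .
\]
By \eqref{eq:box} and \eqref{eq:small}, $\dot{\bar\alpha}=\Sigma^{-1}(F-E)$ has a uniform bound $J$, independent of $k_s$. Hence \eqref{eq:lp} gives $\ult{\psi}\le\bar u_0+J/(\underline rk_s)$. Since $\dot y=\dot\theta/T'(y)$, the bounds on $T'$ and $T''$ give
\[
|v^\circ-\ddot h|\le|\psi|+\delta|\ddot\varrho|+2\delta|\dot\varrho\dot\theta|+\frac{2\dot\theta^2+\lambda_s|\dot\theta|}{\underline r}.
\]
Recall that $\ult{\dot\theta}\le2\kappa/k_s$. For large $k_s$, condition \eqref{eq:margin} therefore yields a time $t_1$ such that
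\[
\underline u+\mu/2\le v^\circ(t)\le\overline u-\mu/2,\qquad t\ge t_1 .
\]
On $[0,t_1]$ the acceleration $\ddot q=u-v^\circ$ is bounded, so $q^2+\dot q^2\le Q^2$ at $t_1$ for some $Q>0$. Both $t_1$ and $Q$ can be chosen independently of $\omega$ and of the initial state.

Take $\omega<\min\{1,\mu/(6Q)\}$ and let $W=\omega^2q^2+\dot q^2$. Then $|v-v^\circ|\le3\omega\sqrt W$, and $3\omega\sqrt W<\mu/2$ at $t_1$. While this strict inequality holds, we have $u=v$ and so $\dot W=-4\omega\dot q^2\le0$. It therefore holds for all $t\ge t_1$. By \eqref{eq:q}, $q$ and $\dot q$ tend to zero uniformly, and \eqref{eq:uub} passes to $\epsilon_p$ and $\epsilon_v$.
\end{proof}

\section{Examples}\label{sec:ex}
The examples below explain the method and the hypotheses. The proofs above do not depend on them.

\subsection{The quadratic estimate}
For $P=I$ and $K_1=k_1I$, inequality (25) of \cite{ZJM} requires $g^{\mathsf T}\Lf g>0$ for all $g\ne0$. Take the fault-free chain $0\to1\to2$ with $b_1=1$ and $a_{21}=9$. Its Laplacian has eigenvalues $1$ and $9$, yet $g=\col(2,1)$ gives $g^{\mathsf T}\Lf g=-5$. Case~1 of our proof replaces this estimate by one that uses only the signs in a row of $B$.

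\subsection{The standing conditions}
Take one follower and any observer parameters. Suppose that $\varepsilon$ and $\xi$ are bounded on $[0,\infty)$. Then $\alpha$ and $\bar\alpha$ are bounded too. If $b^f\equiv1$ and $u_0=t$, this contradicts $\dot\xi_v=\bar\alpha_2-u_0$. So the bound on $u_0$ cannot be omitted.

Next let $u_0\equiv1$. Choose $b^f\in(0,1]$ with bounded derivative, and disjoint intervals $[\tau_j-1,\tau_j+j+1]$, such that $b^f=1$ at their endpoints and $b^f\le e^{-j}$ on $I_j=[\tau_j,\tau_j+j]$. Assumptions \ref{as:1}--\ref{as:4} hold. At the endpoints $\tilde\zeta=\xi$ is bounded, so $\tilde\zeta=O(j^2)$ on $I_j$. Hence $\xi$ and $\alpha_2$ are $O(j^2e^{-j})$ on $I_j$, and the filter equation gives $\int_{I_j}\bar\alpha_2\,\mathrm dt=O(1)$. Thus $\tilde\zeta_v$ changes by $-j+O(1)$ between the two endpoints, a contradiction. So the condition $\lambda_0>0$ cannot be omitted either.

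\subsection{The actuator margin}
Theorem~2 of \cite{ZJM} asserts that $\epsilon_p$ and $\epsilon_v$ are ultimately bounded, with no condition on the actuator limits. Let $h\equiv0$, $u_0\equiv\overline u=-\underline u$ and $\epsilon_v(0)<0$. Under any controller $\dot\epsilon_v=u-\overline u\le0$, so $\epsilon_p\to-\infty$. The assertion is therefore false as printed; the argument given for it controls $\epsilon_p-q$ but not $q$. With $\varrho$ constant, the same example shows that $\mu=0$ cannot be allowed in \eqref{eq:margin}.

\section{Conclusion}
When the feedback terms are used as coordinates, the semiglobal observer theorem of \cite{ZJM} reduces to two sign checks on a shrinking box. The argument allows directed graphs, time-varying weights and unequal gains, and it gives a residual set of size $C/k$. Bounded formation errors under saturation follow when the actuators have a margin and the controller is tuned as in Theorem~\ref{th:2}. The thresholds obtained are sufficient, and we have not tried to optimize them.

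\begin{thebibliography}{99}
\bibitem{BR08} C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 9, pp. 2090--2099, 2008.
\bibitem{BR17} C. P. Bechlioulis and G. A. Rovithakis, ``Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 1, pp. 123--134, 2017.
\bibitem{Chen} C. Chen, K. Xie, F. L. Lewis, S. Xie, and R. Fierro, ``Adaptive synchronization of multi-agent systems with resilience to communication link faults,'' \emph{Automatica}, vol. 111, 2020.
\bibitem{Xu} B. Xu, Y. Dai, A. Suleman, and Y. Shi, ``Adaptive distributed observer-based model predictive control for multi-agent formation with resilience to communication link faults,'' arXiv:2410.23592, 2024.
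\bibitem{Zac} T. Zaccherini, S. Liu, and D. V. Dimarogonas, ``Observer-based control for multi-agent systems under communication-task graph mismatch and directed switching topologies,'' arXiv:2610.28094, 2026.
\bibitem{Gke} A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, and C. P. Bechlioulis, ``Prescribed performance leader-following consensus with event-based broadcasting,'' arXiv:2608.04743, 2026.
\bibitem{ZJM} Y. Zhang, B. Jiang, and Y. Ma, ``Distributed fault-tolerant control for heterogeneous MAS with prescribed performance under communication failures,'' arXiv:2504.07668, 2025.
\bibitem{Bla} F. Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol. 35, no. 11, pp. 1747--1767, 1999.
\bibitem{FBJ} H. R. Feyzmahdavian, B. Besselink, and M. Johansson, ``Stability analysis of monotone systems via max-separable Lyapunov functions,'' arXiv:1607.07966, 2016.
\bibitem{DSC} D. Swaroop, J. K. Hedrick, P. P. Yip, and J. C. Gerdes, ``Dynamic surface control for a class of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, no. 10, pp. 1893--1899, 2000.
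\bibitem{TK} A. R. Teel and N. Kapoor, ``The $\mathcal{L}_2$ anti-windup problem: Its definition and solution,'' in \emph{Proc. European Control Conf.}, 1997.
\bibitem{LS} Z. Lin and A. Saberi, ``Semi-global exponential stabilization of linear systems subject to `input saturation' via linear feedbacks,'' \emph{Syst. Control Lett.}, vol. 21, no. 3, pp. 225--239, 1993.
\end{thebibliography}

\end{document}
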